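# Approximate Matching of Long Queries in Arbitrary Texts with Near-Optimal Sketch Size and Near-Linear Query Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study substring search with mismatches when a text of length $N$ is available only through a sketch computed off line. The text is arbitrary. Fix $c>3$ and $2/(c-1)<\rho<1$. For query length $M$ and threshold $K$, we construct in time $\tilde O(N)$ a randomized sketch of $\tilde O(N/K)$ bits. If the query is within Hamming distance $K$ of a substring, the decoder finds a substring within distance $cK$ in time $\tilde O(M+N^\rho)$. Over polynomial-size alphabets, this sketch size is optimal up to logarithmic factors. The decoder can also list all matches, at an extra polylogarithmic cost per position within distance $4cK$. As a consequence, for fixed $0<\mu<1$ and $\varepsilon>0$, one sketch of $\tilde O(N^{1-\mu})$ bits locates any query of length $M\ge N^\mu$ in time $\tilde O(M)$, at a distance at most $1+2/\mu$ times the optimum plus $\varepsilon M$. At this sketch size, the sparse Fourier transform scheme of Janakiraman, Vem, Narayanan and Chamberland assumes a random text and takes time at least $N^{1-\mu}$. Our resource bounds hold in expectation. The answers are correct with high probability for queries that are independent of the sketch.

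## I. Introduction and Problem Statement

A text $\vec x=(x[0],\ldots,x[N-1])$ over an alphabet of size $N^{O(1)}$ is given in advance. We compute a sketch of it and discard the text. Later a query $\vec y=(y[0],\ldots,y[M-1])$ arrives. For $0\le\tau\le N-M$, write
$$d(\tau)=d_H(\vec x[\tau:\tau+M-1],\vec y),$$
where $d_H$ is the Hamming distance. Given an integer $1\le K\le M$, call $\tau$ a *match* if $d(\tau)\le K$. We consider two tasks.

**Approximate Search:** If a match exists, return a position with $d(\tau)\le cK$. Never return a position with $d(\tau)>cK$.

**Approximate Reporting:** Return a set that contains every match and no position with $d(\tau)>(1+\varepsilon)K$.

Some slack is necessary, since a sketch that decides exact occurrence in arbitrary texts needs $\Omega(N-M)$ bits [5]. The two costs of interest are the size of the sketch and the time per query.

Janakiraman et al. [1] studied this setting for an i.i.d. binary text, with $M=N^\mu$ and $K\le M/6$. They store $\tilde O(N/M)$ Fourier coefficients and recover $L$ matches in time $\tilde O(N/M+ML)$. Their result leaves two questions.

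First, the analysis needs the correlation between text and query to look like independent noise away from the matches. This fails for repetitive data such as genomes. Can the assumption be dropped? Second, the decoder reads the whole sketch, so it never runs in less than $\sqrt N$ time. Can a query be answered in roughly the time needed to read it? We show that both are possible at once, with the same sketch size up to logarithmic factors, if a constant approximation factor is allowed.

## II. Main Results and Relation to Prior Work

We work on a word RAM with $O(\log N)$-bit words. The notation $\tilde O$ hides a power of $\log N$ whose exponent depends on the fixed constants. These exponents are large, and we make no claim about practical performance. The text and the query are fixed independently of the algorithm's random bits. All random bits that the decoder needs from the preprocessing are counted in the sketch.

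**Theorem 1.** *Fix $c>3$, $2/(c-1)<\rho<1$ and $\varepsilon>0$. For every text and all $1\le K\le M\le N$, there is a randomized sketch with*

- *expected size $\tilde O(N/K)$ bits and expected construction time $\tilde O(N)$;*
- *a decoder for approximate search with expected time $\tilde O(M+N^\rho)$;*
- *a decoder for approximate reporting with expected time $\tilde O(M+N^\rho+L^*)$, where $L^*=|\{\tau:d(\tau)\le4cK\}|$.*

*For each query of length $M$, each decoder is correct with probability at least $1-1/N$.*

**Corollary 2.** *Fix $0<\mu<1$ and $\varepsilon>0$. Every text has a randomized sketch of expected size $\tilde O(N^{1-\mu})$ bits with the following property. Given a query of any length $N^\mu\le M\le N$, the decoder runs in expected time $\tilde O(M)$ and, with probability $1-O(1/N)$, returns $\hat\tau$ with*
$$d(\hat\tau)\le(1+2/\mu)\min_\tau d(\tau)+\varepsilon M .$$

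For example, take $M=N^{1/4}$. Both our sketch and that of [1] have size $\tilde O(N^{3/4})$. The query time falls from $\tilde O(N^{3/4})$ on random texts to $\tilde O(N^{1/4})$ on all texts, with approximation factor $9$. The guarantee is informative only when $cK$ is smaller than the distance between unrelated substrings, so it does not cover the whole range $K\le M/6$ of [1]. Section VI-D proves that the sketch size is nearly optimal and discusses the approximation factor.

The closest worst-case result is the substring index of Andoni and Indyk [3]. It has query time $\tilde O(N^{1/c}+MN^{o(1)})$ and uses $\tilde O(N^{1+1/c})$ space, which is polynomially more than the text.

Small sketches can also be obtained from general near neighbor structures. The structure of Andoni, Laarhoven, Razenshteyn and Waingarten [4] has almost linear space and query exponent $\rho_c=(2c-1)/c^2$. For $K=\Theta(M)$, one can store $O(N/M)$ regularly spaced windows of the text in it and look up $\Theta(M)$ shifts of the query. One can instead index the shifts and look up the stored windows. The resulting query times are about
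$$M(N/M)^{\rho_c}\qquad\text{and}\qquad M+(N/M)M^{\rho_c}.$$
These bounds apply for all $c>1$, whereas ours needs $c>3$. However, for $\mu\le1/2$ both exceed $M$ by a polynomial factor at every constant $c$. In Theorem 1 the search cost is added to $M$. We know of no earlier scheme that attains size $\tilde O(N/M)$ and time $\tilde O(M)$ in this range for a constant mismatch rate.

Exact $K$-mismatch indexes [7], [8], [9] keep the text and have costs exponential in $K$. Sublinear algorithms without preprocessing are known for random texts [2] and for arbitrary texts [6]. They read the text itself and take time at least $N/M$.

Our idea is that one match supplies $\Theta(K)$ close pairs of windows, and finding any one of them suffices. We therefore build a search tree so thin that a given pair survives with probability only about $1/K$. The text then occupies few leaves, and most query windows die near the root. Two difficulties arise. The pairs may be strongly dependent, and the leaves may be crowded. Lemma 5 deals with the first by showing that a single thinning rate works at all depths. Lemma 4 deals with the second by showing that polylogarithmically many samples can represent a leaf.

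Several ingredients are borrowed. Gaussian filters and trees of them come from [4], [12], [13]. Random parities come from [14], and their evaluation by convolution follows [15]. Selecting windows by their content is the principle behind winnowing and minimizers [11]. Keeping one of many equivalent solutions resembles the representation technique [21]. Our second moment argument uses a size-biased path as in [17], and constraints along the path as in [16]. The information argument in Appendix B is of the type used in the pinning lemma [18].

## III. Notation

| Symbol | Meaning |
|---|---|
| $N,\ M,\ K$ | Text length, query length, mismatch threshold |
| $W=\lceil\varepsilon K\rceil$ | Number of query windows |
| $\vec x_t,\ \vec y_s$ | Windows of length $M-W+1$ starting at $t$ in $\vec x$ and at $s$ in $\vec y$ |
| $\vec a_t,\ \vec b_s$ | Their unit feature vectors |
| $u,\ v$ | Filter thresholds for the text and the query |
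| $k,\ B$ | Depth and branching factor of a tree |
| $w$ | Scale of a tree, a power of two with $w\le W$ |

We write $[W]=\{0,\ldots,W-1\}$. We assume that $N$ is large, since otherwise the text can be stored. It suffices to prove the reporting guarantee with $2\varepsilon$ in place of $\varepsilon$, and we may decrease $\varepsilon$. So assume that $\varepsilon<1/2$ and that $\kappa=c-1-3\varepsilon$ satisfies $2/\kappa<\rho$.

## IV. Description of the Algorithm

### A. Features and distance tests

For every position $\tau$ and every $s\in[W]$,
$$d_H(\vec x_{\tau+s},\vec y_s)\le d(\tau)\le d_H(\vec x_{\tau+s},\vec y_s)+\varepsilon K. \tag{1}$$

Choose a small constant $\lambda>0$ and then a much smaller constant $\delta>0$. Put $\alpha=e^{-\lambda}-\delta$ and $\beta=e^{-\lambda\kappa}+\delta$. Since $(1-e^{-2\lambda})/(1-e^{-\lambda\kappa})\to2/\kappa$ as $\lambda\to0$, we can arrange that
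$$0<\alpha,\beta<1,\qquad \frac{1-\alpha^2}{1-\beta}<\rho,\qquad 2\delta\le e^{-2c\lambda}(1-e^{-\lambda\varepsilon}). \tag{2}$$

Encode symbols as binary vectors of length $O(\log N)$. For each coordinate $i$ of a window, independently let $\omega_i$ be a uniform binary vector with probability $1-e^{-\lambda/K}$, and zero otherwise. Put $\chi(\vec z)=(-1)^{\sum_i\omega_i\cdot z[i]}$. Let $\Phi(\vec z)$ consist of $D=O(\delta^{-2}\log N)$ independent such features, divided by $\sqrt D$.

Set $\vec a_t=\Phi(\vec x_t)$ and $\vec b_s=\Phi(\vec y_s)$. Call two text indices $t,t'$ *close* if $\langle\vec a_t,\vec a_{t'}\rangle>\beta$. Every index is close to itself.

For $1\le\ell\le2c$, a pair of windows *passes at level $\ell$* if the inner product of their feature vectors is at least $e^{-\lambda\ell}-\delta$. A position $\tau$ passes at level $\ell$ if $(\vec x_{\tau+s},\vec y_s)$ does, where $s=(-\tau)\bmod W$. The sketch stores $\Phi$, and stores $\vec a_t$ for every multiple $t$ of $W$. Once the vectors $\vec b_s$ are known, any position can be tested in time $\tilde O(1)$.

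### B. Sketch of $\vec x$

The rest of the sketch is built on the indices
$$\mathcal T=\{t:2W\le t\le N-M-W\}.$$

**1) Choosing the parameters.** By (2), there is a constant $0<\gamma<\min\{\alpha,1/2\}$ with
$$(1+\gamma)(1-\alpha^2+4\gamma)<\rho(1-\gamma)(1-\beta).$$
With $Z$ a standard normal variable, define
$$u^2=128\gamma^{-2}\ln\ln N,\quad v=(\alpha-\gamma)u,\quad p=\mathbb P[Z\ge u],\quad q=\mathbb P[Z\ge v],$$
$$m=\big\lfloor e^{(1-\gamma)(1-\beta)u^2/2}\big\rfloor,\quad k=\Big\lceil\frac{(1+\gamma)\ln N}{\ln m}\Big\rceil,\quad \Delta=\gamma u^2,\quad\sigma=\frac\gamma{16}.$$
The quantities $1/p$, $m$ and $k$ are polylogarithmic. Also $k\le\ln N$ and $p\le1/m$. For large $N$,
$$p^k\le\frac1N,\quad pk\le1,\quad \ln\frac1p\le u^2,\quad ke^{-\gamma^2u^2/2}\le\frac\sigma4,\quad 1+\ln k\le\frac{\Delta\sigma}4. \tag{3}$$
Gaussian tail estimates give $\ln(3e^\Delta q/p)\le(1-\alpha^2+4\gamma+o(1))u^2/2$. By the choice of $\gamma$,
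$$(3e^\Delta q/p)^k\le N^\rho. \tag{4}$$

A *filter* is a standard Gaussian vector $\vec g\in\mathbb R^D$. It accepts a text index $t$ if $\langle\vec g,\vec a_t\rangle\ge u$. It accepts a query index $s$ if $\langle\vec g,\vec b_s\rangle\ge v$. A *filter tree* is a complete $B$-ary tree of depth $k$ with an independent filter on each edge. An index *reaches* a node if all filters on the path to that node accept it.

**2) Layers.** For $t\in U\subseteq\mathcal T$, consider the following experiment. Draw $k$ independent filters conditioned to accept $t$. Then draw $m^4$ independent uniform samples from the indices of $U$ that all $k$ filters accept. Let $h_U(t)$ be the probability that some sample is close to $t$.

Let $J=\lceil\sigma^{-1}\ln N\rceil+1$. Sets $U^1,\ldots,U^J\subseteq\mathcal T$ are *valid layers* if every $t\in\mathcal T$ lies in some $U^j$ with $h_{U^j}(t)\ge\sigma$. We compute such sets by Lemma 4. They are used only during preprocessing. Put $R=Jm^4$.

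**3) Thinned trees.** For a scale $w$, set
$$\theta_0=\min\{1,\,2e^\Delta(w/W)^{1/k}\},\qquad B=\lceil\theta_0/p\rceil,\qquad\theta=Bp,\qquad\xi=\frac{w}{W\theta^k}.$$
Since $p\le N^{-1/k}\le(w/W)^{1/k}$, we have
$$(w/W)^{1/k}\le\theta_0\le\theta\le\min\{1+p,\ 3e^\Delta(w/W)^{1/k}\}. \tag{5}$$
In particular $\xi\le1$. A *trial at scale $w$* consists of these steps.

1. Send $\mathcal T$ down a $B$-ary filter tree, expanding only the nodes that are reached.
2. At each leaf and for each layer, draw $m^4$ independent uniform samples from the indices of that layer that reach the leaf, if there are any. These are the leaf's *representatives*. There are at most $R$ of them.
3. Mark each leaf independently with probability $\xi$. At a marked leaf, make each index that reaches it a *witness*, independently with probability $1/w$.
4. Store the leaves that have a witness, with their paths and the filters on those paths. For each representative $r$ of a stored leaf, store a *bin*. Its *center* is $r$, and its *members* are the leaf's witnesses that are close to $r$.

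The sketch contains $\lceil3\pi_0^{-1}\ln N\rceil$ independent trials at every scale, where
$$\pi_0=\frac{\gamma\sigma^3}{1024\,(k+1)R^2(1+\log_2N)}.$$
There are $\tilde O(1)$ trials in total.

### C. Decoder

Call $\tau$ *interior* if $2W\le\tau\le N-M-2W$. At most $4W$ positions are not interior.

**Algorithm 1.**

1. Compute $\vec b_s$ for all $s\in[W]$. Compute the set of approximate periods
$$\Pi=\{j:\ |j|<W,\ (\vec y_0,\vec y_{|j|})\text{ passes at level }2c-2\varepsilon\}.$$
2. Test all non-interior positions at level $1$, and output those that pass.
3. In each trial, of scale $w$, make each $s\in[W]$ *active* independently with probability $1/w$. Send the active indices down the stored tree.
4. Whenever $s$ reaches a stored leaf, go through its bins. For a bin with center $r$, test position $r-s$ at level $c-2\varepsilon$. If it passes, proceed as follows.
   - *Search:* output $r-s$.
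   - *Reporting:* if the bin has not yet been opened, *open* it with $s$. This means testing $t-s+j$ at level $1$ for every member $t$ and every $j\in\Pi$, and outputting the positions that pass.

The search decoder stops at its first output. The reporting decoder removes duplicates. By the definition of $\mathcal T$, all tested positions lie in $[0,N-M]$.

*Note:* We analyze exact Gaussians. The complete trees have $N^{O(1)}$ edges, and every filter comparison involves a standard normal variable. Rounding the filters, thresholds and sampling probabilities to $O(\log N)$ bits therefore changes the execution with probability below any prescribed inverse polynomial.

## V. Performance Analysis

There are three possible sources of error.

- $\mathcal E_1$, *distance estimation*: some pair $\vec z,\vec z'$ among the text and query windows has $|\langle\Phi(\vec z),\Phi(\vec z')\rangle-e^{-\lambda d_H(\vec z,\vec z')/K}|>\delta$.
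- $\mathcal E_2$, *layer construction*: the layers are not valid.
- $\mathcal E_3$, *extinction*: some interior match is not detected in any trial.

Here a trial *detects* $\tau$ if some active $s$ reaches a stored leaf with a bin whose center is close to $\tau+s$ and which has a member in $\tau+[W]$.

### A. Distance estimation

**Lemma 3.** *We have $\mathbb P[\mathcal E_1]\le N^{-3}$. Outside $\mathcal E_1$, the following hold for $1\le\ell\le2c$.*

1. *If $\tau$ is a match, then $\langle\vec a_{\tau+s},\vec b_s\rangle\ge\alpha$ for all $s\in[W]$.*
2. *If $t,t'$ are close, then $d_H(\vec x_t,\vec x_{t'})<\kappa K$.*
3. *Windows at distance at most $\ell K$ pass at level $\ell$. Windows that pass are at distance at most $(\ell+\varepsilon)K$.*
4. *Positions with $d(\tau)\le\ell K$ pass at level $\ell$. Positions that pass have $d(\tau)\le(\ell+2\varepsilon)K$.*

*Proof.* Each coordinate where two windows differ contributes an independent factor $e^{-\lambda/K}$ to $\mathbb E[\chi(\vec z)\chi(\vec z')]$. Hoeffding's inequality and a union bound over $O(N^2)$ pairs bound $\mathbb P[\mathcal E_1]$. Items 1 and 2 follow from (1) and the definitions of $\alpha,\beta$. Item 3 follows from $e^{-\lambda\ell}-2\delta\ge e^{-\lambda(\ell+\varepsilon)}$, which holds by (2). Item 4 follows from item 3 and (1). ∎

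### B. Layer construction

**Lemma 4.** *For any unit vectors $(\vec a_t)_{t\in\mathcal T}$ in $\mathbb R^D$, valid layers can be computed in expected time $\tilde O(N)$, with failure probability at most $N^{-3}$.*

*Proof.* See Appendix B. ∎

### C. Survival in a thinned tree

We use a change of measure. For nonempty $U\subseteq\mathcal T$, the *planted law* $\mathbb Q_U$ draws $S$ uniformly from $U$. It then draws filters $\vec g_1,\vec g_2,\ldots$ independently, each conditioned to accept $S$. We write $\mathbb P$ and $\mathbb E$ for unconditioned filters. Let $U_i$ be the set of indices in $U$ accepted by all of $\vec g_1,\ldots,\vec g_i$. For every nonnegative function $F$,
$$\mathbb E_{\mathbb Q_U}F(S,\vec g_1,\ldots,\vec g_i)=\frac1{|U|p^i}\,\mathbb E\sum_{t\in U_i}F(t,\vec g_1,\ldots,\vec g_i). \tag{6}$$
In particular, given the first $i$ filters, $S$ is uniform on $U_i$.

For the rest of this subsection, fix features and layers outside $\mathcal E_1\cup\mathcal E_2$. Fix an interior match $\tau$, and put $U=\tau+[W]\subseteq\mathcal T$ and $\mathbb Q=\mathbb Q_U$.

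Under both laws, regard $\vec g_1,\ldots,\vec g_k$ as a path to a leaf, and draw that leaf's representatives as in a trial. Their conditional law depends only on the unordered set of filters. Thus (6) with $i=k$ remains true when $F$ also depends on the representatives.

Call $\tau+s\in U_k$ *good* if it is close to a representative and all $k$ filters accept the query index $s$. Let $\mathcal G$ be the event that $U_k$ is nonempty and at least a $\sigma/4$ fraction of it is good. We claim that
$$\mathbb Q[\mathcal G]\ge\sigma/2. \tag{7}$$

To see this, condition on $S=\tau+s$. By validity of the layers, $S$ is close to a representative with probability at least $\sigma$. Put $\eta=\langle\vec a_S,\vec b_s\rangle\ge\alpha$. For each filter,
$$\langle\vec g,\vec b_s\rangle\ge\alpha u+\sqrt{1-\eta^2}\,Z$$
with $Z$ standard normal. So the filter rejects $s$ with probability at most $e^{-\gamma^2u^2/2}$. By (3), $S$ is good with probability at least $3\sigma/4$. Since $S$ is conditionally uniform on $U_k$, the expected good fraction is at least $3\sigma/4$, and (7) follows.

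Define the average rate at which $U$ shrinks along the path by
$$Y_i=\frac1i\ln\frac W{|U_i|}.$$
Let $\mathcal H$ be the event that $Y_i\ge Y_k-\Delta$ for all $1\le i\le k$. It says that the windows do not stay together for many levels and then separate late.

**Lemma 5.** $\mathbb Q[\mathcal G\cap\mathcal H]\ge\gamma\sigma/8$.

*Proof.* See Appendix C. ∎

**Lemma 6.** *There is a scale $w$ at which each trial detects $\tau$ with probability at least $\pi_0$.*

*Proof.* By Lemma 5, there is a scale $w$ for which the event
$$\mathcal A=\mathcal G\cap\mathcal H\cap\{w\le|U_k|<2w\}$$
has $\mathbb Q[\mathcal A]\ge\gamma\sigma/(8(1+\log_2N))$. On $\mathcal A$ we have $|U_i|/W\le(e^\Delta(2w/W)^{1/k})^i$, and also $|U_i|/W\le1$. Hence
$$|U_i|\le W\theta_0^i\le W\theta^i\qquad(0\le i\le k). \tag{8}$$

In a trial at scale $w$, call a leaf *useful* if it is marked and its filters and representatives satisfy $\mathcal A$. Let $X$ be the number of useful leaves. By (6),
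$$\mathbb EX=B^k\xi\ \mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal A}\frac{Wp^k}{|U_k|}\Big]\ge\frac{\xi\theta^kW}{2w}\,\mathbb Q[\mathcal A]=\frac{\mathbb Q[\mathcal A]}2 .$$

Condition on the filters, representatives and mark of one useful leaf. At most $B^{k-i}$ other leaves share exactly its first $i$ edges, where $0\le i<k$. Their marks and remaining filters are independent of the conditioning. To be useful, such a leaf must be marked and be reached by at least $w$ indices of $U$. By Markov's inequality and (8), the expected number of useful leaves among them is at most
$$B^{k-i}\,\xi\,\frac{|U_i|p^{k-i}}w\le\frac{\xi\theta^kW}w=1 .$$
Therefore $\mathbb EX^2\le(k+1)\mathbb EX$, and
$$\mathbb P[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\mathbb Q[\mathcal A]}{2(k+1)} .$$

Now fix a useful leaf. It has at least $\sigma w/4$ good indices. So one representative $r$ is close to a set $A$ of at least $\sigma w/(4R)$ good indices. The witnesses and the active query indices have not yet been exposed.

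Consider the event that $A$ contains a witness of this leaf, and the event that $A$ contains some $\tau+s$ with $s$ active. They are independent, and each has probability at least $1-e^{-|A|/w}\ge\sigma/(8R)$. If both occur, the leaf is stored and the bin with center $r$ detects $\tau$. Multiplying the bounds gives $\pi_0$. ∎

### D. Overall probability of error

For $|j|<W$, let $P(j)$ be the number of $i<M-|j|$ with $y[i]\ne y[i+|j|]$. Apply the triangle inequality on the overlap of two alignments. For any positions $\tau'$ and $\tau'+j$, this gives
$$P(j)\le d(\tau')+d(\tau'+j),\qquad d(\tau'+j)\le d(\tau')+P(j)+|j|. \tag{9}$$
Counting the comparisons that the windows omit gives
$$d_H(\vec y_0,\vec y_{|j|})\le P(j),\qquad P(j)+|j|\le d_H(\vec y_0,\vec y_{|j|})+\varepsilon K. \tag{10}$$

**Theorem 7.** *Each decoder is correct with probability at least $1-1/N$.*

*Proof.* Outside $\mathcal E_1\cup\mathcal E_2$, Lemma 6 shows that a given interior match goes undetected with probability at most $N^{-3}$. A union bound over the matches, together with Lemmas 3 and 4 and the rounding error, gives total failure probability at most $1/N$. Assume that no failure occurs.

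By Lemma 3, every search output has $d\le cK$, and every reported position has $d\le(1+2\varepsilon)K$. Non-interior matches are found in step 2.

Let $\tau$ be an interior match, detected by $s$ and a bin with center $r$. Then $d_H(\vec x_r,\vec y_s)\le(\kappa+1)K$. By (1),
$$d(r-s)\le(\kappa+1+\varepsilon)K=(c-2\varepsilon)K .$$
So $r-s$ passes. The search decoder therefore returns a position, and the reporting decoder opens this bin, possibly with an earlier query index.

Suppose that any bin with center $r$ is opened with $s''$. Then $d(r-s'')\le cK$. By (1) and Lemma 3, each member $t$ satisfies
$$d(t-s'')\le(\kappa+c+\varepsilon)K=(2c-1-2\varepsilon)K. \tag{11}$$
The detecting bin has a member $t=\tau+s'$ with $s'\in[W]$. Put $j=s''-s'$, so that $\tau=t-s''+j$. By (9)–(11), $d_H(\vec y_0,\vec y_{|j|})\le(2c-2\varepsilon)K$. Hence $j\in\Pi$, and $\tau$ is tested and reported. ∎

## VI. Sketching and Computational Complexity

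### A. Sketching complexity

The map $\Phi$ has $\tilde O(M/K)$ nonzero vectors $\omega_i$ in expectation. The stored vectors $\vec a_t$ take $\tilde O(N/W)$ bits.

In one trial, the expected number of leaves at which a given index is a witness is
$$B^kp^k\xi/w=1/W. \tag{12}$$
Each witness accounts for at most one stored path, $R$ centers and $R$ memberships. These take $\tilde O(1)$ bits. The total expected size is thus $\tilde O(N/W)=\tilde O(N/K)$.

### B. Computational complexity

1. *Preprocessing.* One feature can be evaluated on all windows with $O(\log N)$ convolutions. The layers take expected time $\tilde O(N)$ by Lemma 4. In a trial, an index reaches $\sum_{i\le k}\theta^i\le e(k+1)$ nodes in expectation, by (3) and (5). Each visit costs $\tilde O(1)$. The total is $\tilde O(N)$.

2. *Search.* Steps 1 and 2 take time $\tilde O(M)$. By (4) and (5), the expected number of node visits by active indices in a trial is at most
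$$\frac Ww\sum_{i=0}^k(Bq)^i\le(k+1)\frac Ww\max\{1,(\theta q/p)^k\}\le(k+1)\max\{W,N^\rho\}.$$
Each visit tests at most $B$ filters or $R$ centers. The total is $\tilde O(M+N^\rho)$.

3. *Reporting.* It remains to count the tests made in opened bins. Fix features outside $\mathcal E_1$, which also fixes $\Pi$. Let $\mathcal N$ be the set of $t\in\mathcal T$ for which some $s(t)\in[W]$ has $d(t-s(t))\le(2c-1-2\varepsilon)K$. By (11), all members of opened bins lie in $\mathcal N$. Each bin is opened at most once. By (12), the expected number of tests is $\tilde O(|\mathcal N||\Pi|/W)$.

   For $j\in\Pi$, Lemma 3 and (10) give $P(j)+|j|\le2cK$. By (9), each $t\in\mathcal N$ therefore yields $|\Pi|$ distinct positions $t-s(t)+j$ with $d\le4cK$. They lie between $t-2W$ and $t+W$, so each position arises from at most $3W$ indices $t$. Hence $|\mathcal N||\Pi|\le3WL^*$, and the expected cost is $\tilde O(L^*)$. On $\mathcal E_1$, (12) still bounds the expected cost by $\tilde O(N)$, which contributes $o(1)$ overall.

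Together with Theorem 7, this proves Theorem 1. ∎

### C. Queries of unknown length

*Proof of Corollary 2.* Let $\zeta>0$ be a small constant with $1/\zeta$ an integer. Take $c=1+2/\mu+\zeta$ and $\rho=\mu$. Put $M_0=\lceil N^\mu\rceil$ and $M_{i+1}=\min\{N+1,\lceil(1+\zeta)M_i\rceil\}$.

For each $M_i\le N$ and each threshold $K=\lceil j\zeta M_i\rceil$ with $1\le j\le1/\zeta$, store two structures for query length $M_i$. The first is the sketch of Theorem 1 for the text without its last $M_{i+1}-M_i-1$ symbols. The second consists of the position tests of Section IV-A for the whole text. The total expected size is $\tilde O(N^{1-\mu})$.

Given a query with $M_i\le M<M_{i+1}$, use its first $M_i$ symbols and try the thresholds in increasing order. For each threshold, run the search decoder. It covers the positions up to $N-M_{i+1}+1\le N-M$. Test the remaining $O(M)$ positions up to $N-M$ directly at level $1$. Return the first position found.

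With probability $1-O(1/N)$, all these calls are correct. An answer then appears at a threshold $K\le\min_\tau d(\tau)+\zeta M+1$, and its full distance is at most $cK+\zeta M$. Taking $\zeta$ small proves the bound. ∎

### D. Limits of improvement

The following is a standard indexing argument, in the spirit of [5].

**Proposition 8.** *Let $c\ge1$ and $cK<M\le N/2$. Over an alphabet of size $2N$, any sketch that supports approximate search with success probability $2/3$ has expected size $\Omega(N/(cK))$ bits on some text.*

*Proof.* After the first $M$ positions, mark off $n=\lfloor(N-M)/(\lfloor cK\rfloor+1)\rfloor$ consecutive blocks of length $\lfloor cK\rfloor+1$. Take independent uniform bits $z_1,\ldots,z_n$. Set $x[t]=(t,z_i)$ in block $i$, and $x[t]=(t,0)$ elsewhere.

Given $z_1,\ldots,z_{i-1}$, form the query consisting of the $M$ symbols that end with block $i$, with $z_i$ replaced by $0$. If $z_i=0$, the query occurs exactly. If $z_i=1$, every position has distance greater than $cK$. So the decoder recovers $z_i$ with probability at least $2/3$. By Fano's inequality and the chain rule, the sketch carries $\Omega(n)$ bits of information. ∎

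We do not prove a lower bound on $c$, but there is a natural benchmark. Concatenate $n=N/M$ points of $\{0,1\}^M$, labelling each bit with its coordinate. Misaligned positions then have distance $M$, so approximate search contains the near neighbor problem on these points.

For $K=\Theta(M)$ and $M=N^\mu$, size $\tilde O(N/M)$ and time $\tilde O(M)$ mean near-linear space and query exponent $\mu/(1-\mu)$ in terms of $n$. If $1<c\le2/\mu-3$, this exponent is at most $2/(c+1)<\rho_c$. It would therefore beat the exponent of [4], which is optimal among list-of-points structures. Theorem 1 reaches every $c>2/\mu+1$. Outside the list-of-points model, McCauley [10] has lowered $\rho_c$ by a constant factor.

## Appendix A: One Filter Splits a Scattered Set

For nonempty $V\subseteq\mathcal T$, let $\mathcal I(V)$ be the mutual information $I(S;\vec g_1)$ under $\mathbb Q_V$, in nats. By (6),
$$\mathcal I(V)=\mathbb E_{\mathbb Q_V}\ln(1/f),\qquad f=|V_1|/|V| .$$
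All $o(1)$ terms below are uniform over the sets and the vectors.

We use Slepian's inequality [19]. Let $(A_j)$ and $(\Gamma_j)$ be centered Gaussian vectors with unit variances and $\mathbb EA_iA_j\le\mathbb E\Gamma_i\Gamma_j$ for all $i,j$. Then $\mathbb P[\max_jA_j\ge u]\ge\mathbb P[\max_j\Gamma_j\ge u]$.

**Lemma 9.** *If two independent uniform elements of $V$ are close with probability at most $m^{-3}$, then $\mathcal I(V)\ge(1-o(1))\ln m$.*

*Proof.* Let $\Gamma_j=\sqrt\beta Z_0+\sqrt{1-\beta}Z_j$ for $1\le j\le m$, with $Z_0,\ldots,Z_m$ independent standard normal variables. We first show that
$$\mathbb P[\max_j\Gamma_j\ge u]\ge(1-o(1))mp. \tag{13}$$

Write $\sqrt\beta Z_0=\beta\Gamma_1+Z'$. Here $Z'$ is centered Gaussian with variance $\beta(1-\beta)$ and is independent of $\Gamma_1$. Given $\Gamma_1\ge u$, we have $\Gamma_1\le u+1$ and $Z'\le\sqrt u-1$ with probability $1-o(1)$. In that case $\sqrt\beta Z_0\le\beta u+\sqrt u$.

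Given such values of $Z_0,Z_1$, each other $\Gamma_j$ reaches $u$ with probability at most
$$\exp\Big(-\frac{((1-\beta)u-\sqrt u)^2}{2(1-\beta)}\Big)=o(1/m).$$
So $\Gamma_1$ is the only variable reaching $u$ with probability $(1-o(1))p$. Summing the $m$ disjoint events of this kind gives (13).

Now draw $m$ independent uniform elements of $V$. With probability at least $1-1/m$, no two of them are close. By Slepian's inequality and (13), an unconditioned filter accepts at least one of them with probability at least $(1-o(1))mp$. This probability equals $\mathbb E[1-(1-f)^m]$, which is at most $\mathbb E\min\{1,mf\}$. By (6),
$$\mathbb E_{\mathbb Q_V}\min\Big\{1,\frac1{mf}\Big\}=\frac{\mathbb E\min\{1,mf\}}{mp}\ge1-o(1).$$
Thus $f\le2/m$ with $\mathbb Q_V$-probability $1-o(1)$. Since $f\le1$ always, the lemma follows. ∎

## Appendix B: Construction of the Layers

**Lemma 10.** *For every nonempty $U\subseteq\mathcal T$, the average of $h_U(t)$ over $t\in U$ is at least $4\sigma$.*

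*Proof.* Call an element of a set $V$ *isolated* if it is close to fewer than $m^{-4}|V|$ elements of $V$. Let $\psi(V)$ be the fraction of isolated elements. We claim that
$$\mathcal I(V)\ge(\psi(V)-o(1))\ln m. \tag{14}$$

This is trivial if $\psi(V)<1/m$. Otherwise the set $V'$ of isolated elements has $|V'|\ge|V|/m$, so it satisfies the hypothesis of Lemma 9. The indicator of $S\in V'$ is a function of $S$. Hence
$$\mathcal I(V)\ge I(S;\vec g_1\mid\mathbf 1_{S\in V'})\ge\psi(V)\,\mathcal I(V'),$$
which proves (14).

Under $\mathbb Q_U$, put $\iota_i=I(S;\vec g_{i+1}\mid\vec g_1,\ldots,\vec g_i)$. The filters are conditionally i.i.d. given $S$, so
$$\iota_i=I(S;\vec g_1)-I(\vec g_1,\ldots,\vec g_i;\vec g_{i+1}).$$
By exchangeability, this is nonincreasing in $i$. The chain rule gives $\sum_{i=0}^k\iota_i\le\ln N$. Therefore
$$\iota_k\le\frac{\ln N}k\le\frac{\ln m}{1+\gamma}.$$

Given the first $k$ filters, $(S,\vec g_{k+1})$ has the planted law for $U_k$. So $\iota_k=\mathbb E_{\mathbb Q_U}\mathcal I(U_k)$. By (14),
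$$\mathbb Q_U[S\text{ is isolated in }U_k]=\mathbb E_{\mathbb Q_U}\psi(U_k)\le\frac1{1+\gamma}+o(1)\le1-\frac\gamma2 .$$
If $S$ is not isolated, then one of the $m^4$ samples is close to it with probability at least $1-1/e$. The average of $h_U$ is thus at least $(1-1/e)\gamma/2\ge4\sigma$. ∎

*Proof of Lemma 4.* We first estimate all values $h_U(t)$ for a given $U$. Send $U$ down a filter tree with $B=\lceil1/p\rceil$, and draw $m^4$ samples at each nonempty leaf. By (3), $1\le(Bp)^k\le e$.

Let $X_t$ count the leaves that $t$ reaches and that have a sample close to $t$. Then $\mathbb EX_t=(Bp)^kh_U(t)$. Grouping pairs of leaves by the length of their common path gives
$$\mathbb EX_t^2\le\sum_{i=0}^k(Bp)^{2k-i}\le e^2(k+1).$$
A median of means over $O(\sigma^{-2}k\log N)$ independent trees therefore estimates all $h_U(t)$ within $\sigma$, with failure probability at most $N^{-4}$. The expected time is $\tilde O(N)$.

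Start with $U^1=\mathcal T$. Obtain $U^{j+1}$ from $U^j$ by deleting the indices whose estimated $h_{U^j}$ is at least $2\sigma$. Suppose that all estimates are accurate. Then each deleted index has $h_{U^j}(t)\ge\sigma$. By Lemma 10, at least a $\sigma$ fraction of $U^j$ has $h_{U^j}(t)\ge3\sigma$, and all of these indices are deleted. Since $N(1-\sigma)^J<1$, every index is deleted within $J$ rounds. The total failure probability is at most $JN^{-4}\le N^{-3}$. ∎

## Appendix C: The Rate of Splitting Along a Path

We use the following case of Finner's inequality [20]. Let $\vec g_1,\ldots,\vec g_i$ be independent, with $i\ge2$. For each $j\le i$, let $F_j$ be a nonnegative function of these variables that does not depend on $\vec g_j$. Then
$$\mathbb E\prod_{j=1}^iF_j^{1/(i-1)}\le\prod_{j=1}^i(\mathbb EF_j)^{1/(i-1)}.$$

*Proof of Lemma 5.* Let $\mathcal F_i$ be the information given by the representatives, the unordered set $\{\vec g_1,\ldots,\vec g_i\}$, and the sequence $\vec g_{i+1},\ldots,\vec g_k$. This information grows as $i$ decreases. It determines $\mathcal G$ and $Y_i,\ldots,Y_k$. Under $\mathbb Q$ and given $\mathcal F_i$, the first $i$ filters are in uniformly random order.

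Fix $i\ge2$ and put $f=|U_i|/W$. For $j\le i$, let $F_j$ be the fraction of $U$ accepted by all of the first $i$ filters other than $\vec g_j$. Averaging over which filter comes last gives
$$Y_i-\mathbb E_{\mathbb Q}[Y_{i-1}\mid\mathcal F_i]=\frac{\ln\Lambda_i}i,\qquad\Lambda_i=\frac1f\prod_{j=1}^iF_j^{1/(i-1)} .$$
For unconditioned filters, $\mathbb EF_j=p^{i-1}$. By (6) and Finner's inequality,
$$\mathbb E_{\mathbb Q}\Lambda_i\le p^{-i}\,\mathbb E\prod_{j=1}^iF_j^{1/(i-1)}\le1 .$$

Let $T$ be the largest $i$ with $Y_i<Y_k-\Delta$, and let $T=1$ if there is none. For $i\ge2$, the event $\{T<i\}$ is determined by $\mathcal F_i$. Moreover,
$$Y_k-Y_T=\sum_{i=2}^k\mathbf 1_{T<i}\,(Y_i-Y_{i-1}).$$
Condition the $i$th term on $\mathcal F_i$ and use $\ln\Lambda_i\le\Lambda_i$. This yields
$$\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal G}(Y_k-Y_T)]\le\sum_{i=2}^k\frac1i\le\ln k. \tag{15}$$

Outside $\mathcal H$, we have $Y_k-Y_T>\Delta$. On $\mathcal H$, we have $T=1$ and
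$$Y_k-Y_T\ge-Y_1\ge-\ln\frac1p-\frac{pW}{|U_1|}.$$
By (6), $\mathbb E_{\mathbb Q}[pW/|U_1|]\le1$.

Put $z=\mathbb Q[\mathcal G\cap\mathcal H]$. Combining these bounds with (7) and (15) gives
$$\Delta\Big(\frac\sigma2-z\Big)-z\ln\frac1p-1\le\ln k .$$
By (3),
$$z\ge\frac{\Delta\sigma/4}{\Delta+u^2}\ge\frac{\gamma\sigma}8 .\qquad∎$$
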